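# Spectral State Discrimination: The Least and Greatest Error up to Universal Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectra of a classical–quantum state and of its quantum marginal constrain the minimum discrimination error but do not determine it. In finite dimensions, with the number of labels unrestricted, we find the least and the greatest error compatible with any two such spectra, up to universal constant factors. Both estimates are explicit one-dimensional integrals. The largest compatible success probability is, up to a universal factor, the overlap of the two ordered spectra. Pure signals attain all three estimates, so the results also apply to pure ensembles with prescribed priors and average spectrum. For a fixed nondegenerate joint spectrum, the formula for the least error is asymptotically exact as the average spectrum approaches it. We also characterize the continuously differentiable spectral entropies whose conditional version is at most the error of every binary ensemble. Conditional subentropy is one of them, and it can underestimate the least error by an unbounded factor.

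## 1. Introduction

### 1.1. Spectra and quantum state discrimination

A receiver is given the state $\rho_x$ with probability $p_x$ and must identify $x$ by a measurement. The optimal error depends on the relative eigenvectors of the signals. Spectra are simpler data, and they can be estimated without learning any eigenvector [1]. We ask which errors are possible when only the spectra of the joint state and of the average state are known. For pure signals, these data are the priors and the eigenvalues of the average state.

The corresponding question for accessible information has a classical answer. Among pure ensembles with a given average state, its extremes are the von Neumann entropy and the subentropy $Q$ [2]. Datta, Dorlas, Jozsa, and Benatti [3] proposed that conditional subentropy also controls the guessing probability. Patil [4] proved this and found the best error bound that depends only on $Q(X|B)$ and the number of labels. The same paper gives a second bound from the difference of purities and shows that neither bound dominates the other. It also shows that ensembles with equal spectra can have different errors. The range of errors allowed by the full spectra is left undetermined.

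Other known bounds use part of the spectral data. If the average state has rank $d$, the success probability is at most the sum of the $d$ largest joint eigenvalues; see Nayak and Salzman [5] and, for the form with joint eigenvalues, Shah [6]. For $N$ equally likely pure signals with average state $\rho_B$, it is at least $(\operatorname{Tr}\sqrt{\rho_B})^2/N$ [7]. The two-sided estimates of Barnum and Knill [8] and Tyson [9] require the signal operators themselves.

We determine both ends of the range up to factors independent of the dimension and the spectra. Consequently, no bound based on the two spectra alone can improve on ours by more than a constant factor.

### 1.2. Definitions and the main results

All spaces and alphabets are finite, and logarithms are natural. An ensemble is a family $A_x=p_x\rho_x\ge0$ of total trace one. Put
$$\rho_{XB}=\bigoplus_xA_x,\qquad \rho_B=\sum_xA_x,\qquad e=1-\max_{\{E_x\}}\sum_x\operatorname{Tr}(E_xA_x),$$
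where the maximum is over POVMs.

Let $\mu_1\ge\dots\ge\mu_N>0$ be the positive eigenvalues of $\rho_{XB}$. Let $\lambda_1\ge\dots\ge\lambda_N\ge0$ be those of $\rho_B$, padded with zeros. A pair of ordered probability vectors arises in this way exactly when $\lambda$ majorizes $\mu$, written $\mu\prec\lambda$; see Section 2. We call such a pair *admissible*.

Write $e_{\min}$ and $e_{\max}$ for the infimum and supremum of $e$ over all ensembles with spectra $(\lambda,\mu)$. The signals may be mixed, and the number of labels is not prescribed.

Our formulas use the *gap function*
$$L(s)=\sum_k(\lambda_k-s)_+-\sum_k(\mu_k-s)_+,\qquad s\ge0.$$
It is piecewise linear and vanishes at $0$ and beyond $\lambda_1$. Majorization is equivalent to $L\ge0$ [10]. For $u>0$, the set $\{L>u\}$ is a finite union of disjoint open intervals $(a,b)$ with $a>0$. We call them the *bars* at level $u$ and denote their collection by $\mathcal B(u)$. Set
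$$c(a,b)=\frac{b-a}{b+a},\qquad m(s)=\sum_{k:\ s/2\le\mu_k\le2s}\mu_k,$$
and define
$$W=\int_0^\infty\sum_{(a,b)\in\mathcal B(u)}c(a,b)\,du,\qquad S=\sum_k\min\{\lambda_k,\mu_k\},\qquad T=\int_0^\infty\min\{L(s),m(s)\}\frac{ds}{s}.$$

**Theorem 1 (Least error).** *For every admissible pair,*
$$\tfrac23W\le e_{\min}\le9W,\qquad \tfrac16S\le1-e_{\min}\le4S. \tag{1}$$
*A single ensemble of pure signals with priors $\mu$ and average spectrum $\lambda$ has both $e\le9W$ and $1-e\ge S/6$.*

*If $\mu$ is fixed and has distinct entries, then $e_{\min}/W\to1$ as $\lambda\to\mu$ through admissible $\lambda\ne\mu$.*

The first estimate in (1) is informative when the error is small, and the second when it is close to one.

**Theorem 2 (Greatest error).** *For every admissible pair,*
$$\tfrac1{56}T\le e_{\max}\le2T.$$
*An ensemble of pure signals with priors $\mu$ and average spectrum $\lambda$ has $e\ge T/56$. The coefficient $2$ is optimal.*

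Both integrals are truncations of the conditional von Neumann entropy. Direct integration gives
$$H(X|B)=\int_0^\infty L(s)\frac{ds}s=\int_0^\infty\sum_{(a,b)\in\mathcal B(u)}\log\frac ba\,du.$$
In $W$, the logarithmic length $\ell=\log(b/a)$ of a bar is replaced by $\tanh(\ell/2)$. In $T$, the height $L(s)$ is capped by the joint mass at scale $s$.

The quantity $W$ also decides which conditional entropies are lower bounds on the error.

**Theorem 3 (Conditional entropies bounded by the error).** *Let $N\ge2$. Let $\Psi$ be symmetric and continuous on the probability simplex in $\mathbb R^N$, and continuously differentiable in its interior. The following are equivalent.*

1. *$\Psi(\mu)-\Psi(\lambda)\le e$ for every ensemble with two labels and joint rank $N$.*
2. *$(\partial_j-\partial_i)\Psi(p)\le c(p_j,p_i)$ at every interior point $p$ with $p_i>p_j$.*
3. *$\Psi(\mu)-\Psi(\lambda)\le W$ for every admissible pair in $\mathbb R^N$.*

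*These conditions imply $\Psi(\mu)-\Psi(\lambda)\le\frac32e$ for any number of labels. Subentropy and $-\frac12\sum_kp_k^2$ satisfy them, so*
$$Q(X|B)\le W,\qquad \tfrac12\bigl(\operatorname{Tr}\rho_B^2-\operatorname{Tr}\rho_{XB}^2\bigr)\le W.$$

Thus $W$ dominates both statistics used in [4]. Section 6 gives spectra on which those statistics tend to zero while $W$ stays fixed.

### 1.3. Proof strategy and relation to earlier results

The lower bound on the error uses the Gram matrix and its decomposition by a refined measurement, following Montanaro [11] and Patil [4]. Patil applies convexity to the total increase of subentropy under pinching. We instead differentiate along a dephasing path. This writes $L$ as a superposition of intervals whose total cost is an integral of quantum Fisher information [12]. Convexity is then applied to the Fisher information.

The endpoints of the bars form the directional coupling of Nutz and Wang [13] between the distribution functions $\sum_k\min\{\mu_k,s\}$ and $\sum_k\min\{\lambda_k,s\}$. Lemmas 5, 6, and 10 are elementary versions of its properties, which we prove in the form needed.

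Both extremal ensembles come from plane rotations, as in constructive proofs of the Schur–Horn theorem [10,14]. The ensemble with small error follows a noncrossing transport plan. The ensemble with large error follows the Top Kill rule of Fickus, Mixon, Poteet, and Strawn [15]. The new work lies in estimating their discrimination errors and proving matching bounds for all ensembles.

The local expansion in Section 4.3 is in the spirit of Holevo's analysis of nearly orthogonal pure states [16]. Majorization between a diagonal and a spectrum has also been used to estimate coherence [17].

Section 2 gives the representations. Sections 3 and 4 prove Theorems 1 and 3, and Section 5 proves Theorem 2. Section 6 contains examples.

## 2. Representations of the error and the gap function

### 2.1. The Gram matrix

Write each $A_x$ as a sum of terms $v_kv_k^*$ with orthogonal vectors $v_k$. Number all these vectors so that $\|v_k\|^2=\mu_k$. Let $M=[v_1\cdots v_N]$ and $G=M^*M$. Let $P_x$ project $\mathbb C^N$ onto the coordinates belonging to label $x$, and put $\Delta(R)=\sum_xP_xRP_x$. Then
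$$A_x=MP_xM^*,\qquad \Delta(G)=\operatorname{diag}\mu,$$
and $G$ has spectrum $\lambda$. Schur's theorem gives $\mu\prec\lambda$.

Conversely, put $\Lambda=\operatorname{diag}\lambda$. If an orthonormal basis satisfies $\langle o_k,\Lambda o_k\rangle=\mu_k$, the vectors $\sqrt\Lambda\,o_k$ form a pure ensemble with priors $\mu$ and average state $\Lambda$. For this ensemble, $(\sqrt G)_{kk}=\langle o_k,\sqrt\Lambda\,o_k\rangle$. Sections 4 and 5 construct such bases whenever $\mu\prec\lambda$.

Call $i$ a *surplus* index if $\lambda_i>\mu_i$, and $j$ a *deficit* index if $\lambda_j<\mu_j$. Let $h_+$ and $h_-$ be the sums of $(\sqrt{\lambda_k}-\sqrt{\mu_k})^2$ over the surplus and deficit indices, respectively. Put
$$t_k=(\sqrt G)_{kk}\le\sqrt{\mu_k},\qquad J=\sum_k\sqrt{\mu_k}\,(\sqrt{\mu_k}-t_k).$$

**Lemma 4 (Comparison with the pretty good measurement).** *Every ensemble satisfies $e\le2J$ and $h_++h_-\le2J$. For pure signals, $J\le2e$.*

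*Proof.* The pretty good measurement has effects $\rho_B^{-1/2}A_x\rho_B^{-1/2}$ on the support of $\rho_B$. Its success probability is $p_{\rm PGM}=\sum_x\|P_x\sqrt GP_x\|_2^2\ge\sum_kt_k^2$, with equality for pure signals. Since $0\le t_k\le\sqrt{\mu_k}$,
$$J\le1-\sum_kt_k^2\le2J.$$
This gives $e\le2J$. The Barnum–Knill inequality $(1-e)^2\le p_{\rm PGM}$ [8] gives $J\le2e$ for pure signals. Finally, von Neumann's trace inequality gives $\sum_k\sqrt{\mu_k}\,t_k\le\sum_k\sqrt{\mu_k\lambda_k}$, which is $h_++h_-\le2J$. ∎

### 2.2. Bars as a transport plan

Away from the entries of $\lambda$ and $\mu$,
$$L'(s)=\#\{j:\lambda_j<s<\mu_j\}-\#\{i:\mu_i<s<\lambda_i\}. \tag{2}$$
At most one of the two counts is nonzero, because both vectors are ordered. Call a level $u>0$ *regular* if it is not the value of $L$ at an entry of $\lambda$ or $\mu$. All but finitely many levels are regular, and their bars satisfy $L'(a)>0>L'(b)$.

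**Lemma 5 (Transport form).** *There is a measure $\Gamma$ on quadruples $(j,a,i,b)$ with $\int c(a,b)\,d\Gamma=W$, concentrated on*
$$i<j,\qquad\lambda_j<a<\mu_j\le\mu_i<b<\lambda_i.$$
*Its $(j,a)$ marginal is Lebesgue measure on $(\lambda_j,\mu_j)$ for each deficit index. Its $(i,b)$ marginal is Lebesgue measure on $(\mu_i,\lambda_i)$ for each surplus index.*

*Proof.* For a bar $(a,b)$ at a regular level, choose $j$ uniformly among the $L'(a)$ indices counted in (2) at $a$. Choose $i$ uniformly among the $|L'(b)|$ indices counted at $b$. Sum over the bars and integrate in $u$.

Since $\lambda_j<a<b<\lambda_i$, we have $i<j$ and hence $\mu_j\le\mu_i$. Each point with $L'(a)>0$ is the left endpoint of exactly one bar, at level $L(a)$. The substitution $du=L'(a)\,da$ cancels the weight $1/L'(a)$ and gives the first marginal. The second is obtained in the same way. ∎

The next lemma shows that the bars are the cheapest way to write $L$ as a superposition of intervals. We use the elementary inequality
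$$\min\{\tau,\ell\}\le\tau\,g(\ell)/g(\tau), \tag{3}$$
valid for $\tau,\ell>0$ and increasing concave $g$ with $g(0)=0$.

**Lemma 6 (Superpositions of intervals).** *For $\tau>0$,*
$$W_\tau:=\int_0^\infty\Bigl[L(s)-\min_{[s,\,s\exp\tau]}L\Bigr]\frac{ds}s\le\frac{\tau}{\tanh(\tau/2)}\,W.$$
*If $\pi$ is a positive measure on $\{0<a<b\}$ and $L(s)=\int\mathbf 1_{[a,b)}(s)\,d\pi$ for every $s>0$, then $W\le\int c\,d\pi$.*

*Proof.* The bracket is the measure of the levels $u$ for which $s$ lies in a bar that does not contain $s\exp\tau$. Therefore
$$W_\tau=\int_0^\infty\sum_{(a,b)\in\mathcal B(u)}\min\{\tau,\log(b/a)\}\,du,$$
and (3) gives the first claim.

The minimum of a superposition is at least the superposition of the minima. Hence $W_\tau\le\int\min\{\tau,\log(b/a)\}\,d\pi$. For $g(\ell)=\tanh(\ell/2)$, we have $-g''\ge0$ on $(0,\infty)$ and
$$g(\ell)=\int_0^\infty\min\{\tau,\ell\}\,(-g''(\tau))\,d\tau.$$
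Integrating the bound on $W_\tau$ against $-g''$ proves the second claim. ∎

## 3. Dephasing, lower bounds, and conditional entropies

### 3.1. A convex functional along the dephasing path

For $R\ge0$ with eigenvalues $g_i$, define, in an eigenbasis of $R$,
$$w_{ij}=\sum_x|(P_x)_{ij}|^2,\qquad \mathcal I(R)=\sum_{g_i>g_j}w_{ij}\frac{(g_i-g_j)^2}{g_i+g_j}.$$
The matrix $(w_{ij})$ is symmetric and has row sums one. The functional $\mathcal I$ is one quarter of the sum of the quantum Fisher informations for the generators $P_x$. We recall its standard properties.

**Lemma 7 (Properties of the Fisher functional).** *The functional $\mathcal I$ is positively homogeneous and subadditive, and it vanishes when $R=\Delta(R)$. For $z\ne0$,*
$$\mathcal I(zz^*)=\|z\|^2-\sum_x\|P_xz\|^4/\|z\|^2.$$
*In particular, $\mathcal I(zz^*)\le\|z\|^2$, and $\mathcal I(zz^*)\le2\|z-P_xz\|^2$ for every $x$.*

*Proof.* Completing the square in each entry of $Y$, in an eigenbasis of $R$, gives
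$$\mathcal I(R)=\sum_x\sup_{Y=Y^*}\operatorname{Tr}R\bigl(\mathrm i[P_x,Y]-Y^2\bigr).$$
A supremum of linear functionals is homogeneous and subadditive. If $R$ commutes with every $P_x$, each supremum is zero. For $R=zz^*$, the definition gives $\|z\|^2(1-w_{11})$, which is the stated formula. The last bound follows from $1-y^2\le2(1-y)$. ∎

**Proposition 8 (Lower bound on the error).** *Every ensemble satisfies $W\le\frac32e$. With two labels, $W\le e(1-e)$.*

*Proof.* Write $R_r=rR+(1-r)\Delta(R)$ for $0\le r\le1$. The matrix $G_r$ is positive definite for $r<1$.

Fix $s>0$. The function $r\mapsto\operatorname{Tr}(G_r-s)_+$ is convex, and its increment over $[0,1]$ is $L(s)$. For almost every $r$, its derivative is $\operatorname{Tr}\Pi(G-\Delta G)$, where $\Pi$ is the spectral projection of $G_r$ onto $(s,\infty)$. Now $G-\Delta G=(G_r-\Delta G_r)/r$. In an eigenbasis of $G_r$, the $i$th diagonal entry of $G_r-\Delta G_r$ is $\sum_jw_{ij}(g_i-g_j)$. Terms with both eigenvalues above $s$ cancel, so
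$$L(s)=\int_0^1\sum_{g_i>g_j}w_{ij}(g_i-g_j)\,\mathbf 1_{[g_j,g_i)}(s)\,\frac{dr}r.$$
Lemma 6 gives
$$W\le\int_0^1\mathcal I(G_r)\frac{dr}r. \tag{4}$$

Split the effects of an optimal POVM into rank-one terms $\phi\phi^*$, and put $z=M^*\phi$. Each $z$ carries the guess $x(z)$ of its effect. Discarding zero terms, we obtain
$$G=\sum_zzz^*,\qquad\sum_z\|z-P_{x(z)}z\|^2=e. \tag{5}$$
Write $z=y+v$ with $y=P_{x(z)}z$. Then
$$(zz^*)_r=(y+rv)(y+rv)^*+r(1-r)vv^*+(1-r)\Delta(vv^*).$$
Lemma 7 gives $\mathcal I((zz^*)_r)\le[2r^2+r(1-r)]\|v\|^2$. Summing over $z$ yields $\mathcal I(G_r)\le(r+r^2)e$, and (4) gives $W\le\frac32e$.

With two labels, $(zz^*)_r$ is supported on the span of $y$ and $v$, which both projections preserve. There it has trace $\|z\|^2$ and off-diagonal entry $r\|y\|\|v\|$. The definition of $\mathcal I$ gives
$$\mathcal I((zz^*)_r)=2r^2\|z\|^2\varepsilon_z(1-\varepsilon_z),\qquad\varepsilon_z=\|v\|^2/\|z\|^2.$$
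The weights $\|z\|^2$ sum to one, and $\varepsilon_z$ has mean $e$. Jensen's inequality gives $\mathcal I(G_r)\le2r^2e(1-e)$, and (4) completes the proof. ∎

### 3.2. The classification of conditional entropies

Raising the level $u$ moves the endpoints of the bars inward. This motion defines a path from $\lambda$ to $\mu$, along which we integrate the gradient of $\Psi$.

*Proof of Theorem 3.* Assume condition 1, and take an interior point $p$ with $p_i>p_j$. Let $G$ have diagonal $p$, entries $G_{ij}=G_{ji}=\eta$, and no other nonzero entries. Give coordinate $j$ the second label and all other coordinates the first. The eigenvalues $p_i,p_j$ move to $p_i+\delta,p_j-\delta$, where $\delta(p_i-p_j+\delta)=\eta^2$. Helstrom's formula [18] gives
$$e=\tfrac12\Bigl(p_i+p_j-\sqrt{(p_i+p_j)^2-4\eta^2}\Bigr)=\delta\,c(p_j,p_i)+o(\delta).$$
Dividing condition 1 by $\delta$ and letting $\eta\to0$ proves condition 2.

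Assume condition 2. By (2), if $\lambda_k\ne\mu_k$, then $L$ increases strictly as its argument moves from $\lambda_k$ to $\mu_k$. Let $p_k(u)$ be the point of the closed interval between them at which $L$ is closest to $u$. The path $p(u)$ is continuous and piecewise linear. It starts at $\lambda$, equals $\mu$ for large $u$, and has positive entries for $u>0$.

At a regular level, the moving coordinates lie at the endpoints of bars. At a left endpoint $a$ there are $L'(a)$ of them, each with velocity $1/L'(a)$. At a right endpoint $b$ there are $|L'(b)|$, each with velocity $-1/|L'(b)|$. The sum of the coordinates is therefore constant. Each bar contributes to $d\Psi(p(u))/du$ an average of terms $(\partial_j-\partial_i)\Psi$ with $p_j=a$ and $p_i=b$. This contribution is at most $c(a,b)$, and integration gives condition 3.

Proposition 8 shows that condition 3 implies condition 1 and the bound for any number of labels.

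For $\Psi=-\frac12\sum_kp_k^2$, condition 2 holds because $p_i+p_j\le1$. Subentropy has the representation [4,19]
$$Q(p)=\int_0^\infty\Bigl[\frac1{1+t}-\prod_k\frac1{1+tp_k}\Bigr]\frac{dt}{t^2},$$
and $Q(X|B)=Q(\mu)-Q(\lambda)$. For $p_i>p_j$,
$$(\partial_j-\partial_i)Q=\int_0^\infty\frac{(p_i-p_j)\,dt}{(1+tp_i)(1+tp_j)\prod_k(1+tp_k)}\le\int_0^\infty\frac{(p_i-p_j)\,dt}{(1+t(p_i+p_j))^2}=c(p_j,p_i).\qquad∎$$

### 3.3. An upper bound on the success probability

We split the signal matrix into two parts. One has small Hilbert–Schmidt norm. For the other, all the signals are dominated by a single operator of small trace.

**Proposition 9 (Overlap bound).** *Every ensemble satisfies $1-e\le4S$.*

*Proof.* Restrict to the support of $\rho_B$, and write $M$ in an ordered eigenbasis of $\rho_B$. Row $i$ has squared norm $\lambda_i$, and column $j$ has squared norm $\mu_j$. The rows with $i>j$ form a matrix of operator norm at most $\sqrt{\lambda_j}$. Thus
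$$\sum_{i>j}|M_{ij}|^2\le\min\{\lambda_j,\mu_j\}\quad\text{for each }j.$$

Let $U$ be the set of surplus indices, and put $S_U=\sum_{i\in U}\mu_i$. Define $M'_{ij}=M_{ij}\min\{1,\mu_i/\mu_j\}$ for $i\in U$, and $M'_{ij}=0$ otherwise. In a row $i\in U$, the matrix $M''=M-M'$ vanishes unless $j<i$. Hence
$$\|M''\|_2^2\le\sum_{i\notin U}\lambda_i+S=2S-S_U.$$

Fix a label $x$. Its columns in $M$ are orthogonal, so the matrix $(M_{ij}/\sqrt{\mu_j})$, restricted to those columns, is an isometry. For $i\in U$,
$$\frac{M'_{ij}}{\sqrt{\mu_i}}=\frac{M_{ij}}{\sqrt{\mu_j}}\exp\bigl(-\tfrac12|\log\mu_i-\log\mu_j|\bigr)=\mathbb E\Bigl[\mu_i^{\mathrm i\zeta}\,\frac{M_{ij}}{\sqrt{\mu_j}}\,\mu_j^{-\mathrm i\zeta}\Bigr],$$
where $\zeta$ is a centered Cauchy variable of scale $1/2$. An average of contractions is a contraction. Therefore $M'P_xM'^*\le Y$, where $Y=\operatorname{diag}(\mu_i\mathbf 1_{i\in U})$. For every POVM,
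$$\sum_x\|E_x^{1/2}MP_x\|_2^2\le2\sum_x\operatorname{Tr}(E_xY)+2\|M''\|_2^2\le2S_U+2(2S-S_U)=4S.\qquad∎$$

## 4. An ensemble with nearly least error

### 4.1. Rotations along a noncrossing flow

A *flow* is a family $f_{ij}\ge0$, indexed by surplus $i$ and deficit $j$ with $i<j$, such that
$$\sum_jf_{ij}=\lambda_i-\mu_i,\qquad\sum_if_{ij}=\mu_j-\lambda_j.$$
Its *edges* are the pairs with $f_{ij}>0$. Edges $(i,j)$ and $(i',j')$ *cross* if $i<i'<j<j'$.

**Lemma 10 (Noncrossing flow).** *There is a flow with no crossing edges and $\sum f_{ij}\,c(\mu_j,\mu_i)\le W$.*

*Proof.* The $(i,j)$ marginal of $\Gamma$ in Lemma 5 is a flow whose cost is at most $W$. Among flows of least cost, choose one that maximizes $\sum f_{ij}(j-i)^2$.

Suppose two edges cross. Move a small amount of flow from $(i,j),(i',j')$ to $(i,j'),(i',j)$. The cost $c(\mu_j,\mu_i)$ is a concave function of $\log(\mu_i/\mu_j)$. The move preserves the sum of the two logarithms and spreads them apart, so the cost does not increase. The second objective increases by a positive multiple of $(i'-i)(j'-j)$, a contradiction. ∎

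Order the edges of this flow by increasing $j$ and, for equal $j$, by decreasing $i$. Each edge $(i,j)$ is then the last edge at one of its endpoints. Otherwise there would be edges $(i',j)$ and $(i,j')$ with $i'<i$ and $j'>j$, and these cross.

Start with the standard basis $o_1,\dots,o_N$. For the current basis, write
$$\alpha_k=\langle o_k,\Lambda o_k\rangle,\qquad t_k=\langle o_k,\sqrt\Lambda\,o_k\rangle.$$
At the edge $(i,j)$, put $\theta=f_{ij}/(\alpha_i-\alpha_j)$ and replace $o_i,o_j$ by
$$\sqrt{1-\theta}\,o_i+\sqrt\theta\,o_j,\qquad-\sqrt\theta\,o_i+\sqrt{1-\theta}\,o_j.$$

Call an index *open* while it has an unprocessed edge. Two properties hold throughout.

- Vectors with open indices have disjoint supports.
- The difference $\alpha_k-\mu_k$ is the unprocessed flow at $k$, with a plus sign for surplus indices and a minus sign for deficit indices.

Indeed, the second property gives $\alpha_i\ge\mu_i+f_{ij}$ and $\alpha_j\le\mu_j-f_{ij}$ before the step, so $0<\theta\le\frac12$. By the first, the rotation creates no cross terms in a diagonal quadratic form. It therefore transfers $f_{ij}$ from $\alpha_i$ to $\alpha_j$, and $\theta(t_i-t_j)$ from $t_i$ to $t_j$. At most one of $i,j$ stays open, so both properties persist.

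At the end, $\alpha=\mu$. The basis defines a pure ensemble with the required spectra.

### 4.2. Its error and success probability

**Proposition 11 (Attainment).** *This ensemble satisfies $e\le9W$ and $1-e\ge S/6$.*

*Proof.* We follow $J=1-\sum_k\sqrt{\mu_k}\,t_k$ through the construction. Initially $2J=h_++h_-$. We use the inequality $1-\sqrt{a/b}\le c(a,b)$ for $a\le b$.

Before the edge $(i,j)$, only indices at most $j$ have been rotated. Thus $t_j\ge\sqrt{\lambda_j}$. Also $t_i\le\sqrt{\alpha_i}$ and $\sqrt{\mu_i}-\sqrt{\mu_j}\le\sqrt{\alpha_i}-\sqrt{\alpha_j}$. The increase in $J$ is
$$\begin{aligned}
\theta(t_i-t_j)(\sqrt{\mu_i}-\sqrt{\mu_j})
&\le f_{ij}\,\frac{\sqrt{\mu_i}-\sqrt{\mu_j}}{\sqrt{\alpha_i}+\sqrt{\alpha_j}}+f_{ij}\,\frac{\sqrt{\alpha_j}-\sqrt{\lambda_j}}{\sqrt{\alpha_i}+\sqrt{\alpha_j}}\\
&\le f_{ij}\,c(\mu_j,\mu_i)+\frac12\int_{\alpha_j}^{\alpha_j+f_{ij}}\Bigl(1-\sqrt{\lambda_j/a}\Bigr)da.
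\end{aligned}$$
For fixed $j$, the intervals of integration partition $[\lambda_j,\mu_j]$, and the integrals sum to $(\sqrt{\mu_j}-\sqrt{\lambda_j})^2$. Lemmas 4 and 10 give
$$e\le2J\le h_++2h_-+2W. \tag{6}$$
For surplus $i$ and deficit $j$,
$$\int_{\mu_i}^{\lambda_i}\Bigl(1-\sqrt{\mu_i/b}\Bigr)db=(\sqrt{\lambda_i}-\sqrt{\mu_i})^2,$$
$$\int_{\lambda_j}^{\mu_j}\Bigl(1-\sqrt{a/\mu_j}\Bigr)da=\frac{1+2\sqrt{\lambda_j/\mu_j}}3\,(\sqrt{\mu_j}-\sqrt{\lambda_j})^2.$$
By Lemma 5, $h_+\le\int c(\mu_i,b)\,d\Gamma\le W$ and $h_-\le3\int c(a,\mu_j)\,d\Gamma\le3W$. Equation (6) gives $e\le9W$.

For the success probability, measure in the standard basis and guess $k$ on outcome $k$. Because the rotated vectors have disjoint supports, label $k$ contributes
$$q_k=\lambda_k\prod_{\text{edges at }k}(1-\theta).$$
Put $\omega_k=\min\{\lambda_k,\mu_k\}$. Below, $\alpha_i,\alpha_j$ are the values just before an edge, and $\alpha_i'$ is the value just after it.

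For a surplus index $i$, telescoping gives
$$\frac{\omega_i}{q_i}=\prod_{\text{edges at }i}\frac{\alpha_i'}{(1-\theta)\alpha_i}=\prod_{\text{edges at }i}\Bigl(1+\frac{\theta\alpha_j}{(1-\theta)\alpha_i}\Bigr)\le\exp\Bigl(\sum_{\text{edges at }i}\frac{\alpha_j}{\omega_i}\Bigr).$$
For a deficit index with $\lambda_j>0$, each edge at $j$ contributes at most $\lambda_j\log2\le\alpha_j\log2$ to $\omega_j\log(\omega_j/q_j)$. An index without edges has $q_k=\omega_k$. Consequently
$$\sum_{k:\,\omega_k>0}\omega_k\log\frac{\omega_k}{q_k}\le(1+\log2)\sum_{\text{edges}}\alpha_j.$$

The last sum is at most $S$. At the first edge of $j$, we have $\alpha_j=\omega_j$. At any later edge of $j$, the preceding edge $(i',j)$ was the last one at $i'$, and $\alpha_j\le\mu_j\le\mu_{i'}=\omega_{i'}$. This charges distinct edges to distinct indices.

Jensen's inequality with weights $\omega_k/S$ now gives $\sum_kq_k\ge S\exp(-1-\log2)\ge S/6$. ∎

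### 4.3. Exactness near perfect discrimination

*Proof of Theorem 1.* Propositions 8, 9, and 11 prove (1) and its attainment. Now fix $\mu$ with distinct entries and let $\lambda\to\mu$. For any ensemble with these spectra, write
$$G=\operatorname{diag}\mu+V,\qquad D=\sum_{i<j}\frac{|V_{ij}|^2}{\mu_i+\mu_j}.$$
Here $V_{ij}=0$ when $i,j$ have the same label, and $\|V\|_2^2=\sum_k\lambda_k^2-\sum_k\mu_k^2\to0$. In particular $e\le2J\to0$. The estimates below are uniform over these ensembles.

For positive definite $R$,
$$\mathcal I(R)=\tfrac12\sum_x\bigl\langle[R,P_x],\mathcal A_R^{-1}[R,P_x]\bigr\rangle_{\rm HS},\qquad\mathcal A_R(Y)=RY+YR.$$
Since $[G_r,P_x]=r[V,P_x]$ and $G_r\to\operatorname{diag}\mu$ uniformly in $r$, we have $\mathcal I(G_r)=(2+o(1))r^2D$. Equation (4) gives $W\le(1+o(1))D$.

To compare $D$ with $e$, let $\xi_k$ list the $k$th coordinates of the vectors $z$ in (5). Let $\eta_k$ retain only the entries for which $x(z)$ is not the label of $k$. Then $\sum_k\|\eta_k\|^2=e$. If $i,j$ have different labels, $\xi_i-\eta_i$ and $\xi_j-\eta_j$ have disjoint supports, so
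$$|V_{ij}|=|\langle\xi_i,\xi_j\rangle|\le|\langle\xi_i,\eta_j\rangle|+|\langle\eta_i,\xi_j\rangle|+e.$$
The vectors $\xi_i/\sqrt{\mu_i}$ have Gram matrix $I+o(1)$. Hence $\sum_{i,j}|\langle\xi_i,\eta_j\rangle|^2/\mu_i\le(1+o(1))e$. Using $(a+b)^2/(\mu_i+\mu_j)\le a^2/\mu_i+b^2/\mu_j$, we get $\sqrt D\le(1+o(1))\sqrt e+O(e)$. Thus $W\le(1+o(1))e_{\min}$.

For the reverse inequality, use the ensemble of Section 4.1. Its rotations have $\theta=(1+o(1))f_{ij}/(\mu_i-\mu_j)$. The matrix $O=[o_1\cdots o_N]$ equals $I+K+o(\|K\|)$, where $K$ is antisymmetric, is supported on the edges, and has $K_{ij}^2=\theta$ there. Measure in the basis of columns of $\exp K'$, where
$$K'_{ij}=\frac{2\sqrt{\mu_i\mu_j}}{\mu_i+\mu_j}K_{ij}.$$
The off-diagonal entries of the amplitude matrix $\exp(-K')\sqrt\Lambda\,O$ are
$$\sqrt{\mu_i}\,\frac{\mu_i-\mu_j}{\mu_i+\mu_j}\,K_{ij}+o(\|K\|).$$
The error is the sum of their squares. It equals $(1+o(1))\sum f_{ij}\,c(\mu_j,\mu_i)\le(1+o(1))W$. ∎

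## 5. The greatest error

Both bounds in Theorem 2 use the identity
$$\sqrt y=\frac14\int_0^\infty\bigl[y-(y-s)_+\bigr]s^{-3/2}\,ds,\qquad y\ge0. \tag{7}$$

### 5.1. Localizing the gap function

We split $L$ into one term for each joint eigenvalue. The contribution of that term to the error is controlled by its values near the eigenvalue.

**Proposition 12 (Upper bound on the error).** *Every ensemble satisfies $e\le2T$.*

*Proof.* Let $Z_k$ have the spectral distribution of $G$ in the $k$th coordinate vector. Then $\mathbb EZ_k=\mu_k$ and $\mathbb E\sqrt{Z_k}=t_k$. Put
$$L_k(s)=\mathbb E(Z_k-s)_+-(\mu_k-s)_+.$$
We have $0\le L_k\le\mu_k$ and $\sum_kL_k=L$. By (7),
$$2J=\frac12\sum_k\int_0^\infty L_k(s)\sqrt{\mu_k/s}\,\frac{ds}s.$$

On $(0,\mu_k]$, the ratio $L_k(s)/s=\mathbb E(1-Z_k/s)_+$ is nondecreasing. The weights $\sqrt{\mu_k/s}$ and $4\cdot\mathbf 1_{[\mu_k/2,\mu_k]}$ have equal integrals against $ds$ on this interval. The second is larger exactly on $[\mu_k/2,\mu_k]$. Replacing the first weight by the second can therefore only increase the integral.

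On $[\mu_k,\infty)$, the function $L_k$ is nonincreasing. The weights $\sqrt{\mu_k/s}$ and $(2/\log2)\mathbf 1_{[\mu_k,2\mu_k]}$ have equal integrals against $ds/s$. The second is larger exactly on $[\mu_k,2\mu_k]$, so the same replacement is valid.

Since $2/\log2<4$, Lemma 4 gives
$$e\le2J\le2\int_0^\infty\sum_{k:\ s/2\le\mu_k\le2s}L_k(s)\,\frac{ds}s.$$
The inner sum is at most $L(s)$ and at most $m(s)$. ∎

### 5.2. An ensemble with nearly greatest error

We now choose the signals in increasing order of prior, leaving the remaining values as spread out as possible. The recursion is the Top Kill rule of [15].

**Lemma 13 (Removing the smallest prior first).** *There are a pure ensemble with spectra $(\lambda,\mu)$ and nonnegative vectors $\alpha^{(k)}\in\mathbb R^k$, $1\le k\le N$, such that*
$$\sum_{i\le k}t_i\le\sum_{i\le k}\sqrt{\alpha_i^{(k)}}, \tag{8}$$
*and, for $\nu\in\mathbb R^k$,*
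$$(\nu,\mu_{k+1},\dots,\mu_N)\prec\lambda\quad\Longrightarrow\quad\nu\prec\alpha^{(k)}. \tag{9}$$

*Proof.* At stage $k$ we hold $k$ unit vectors with disjoint supports, orthogonal to the vectors $o_{k+1},\dots,o_N$ already chosen. Their values $\langle o,\Lambda o\rangle$, in decreasing order, form $\alpha=\alpha^{(k)}$. At stage $N$ we hold the standard basis, and (9) is immediate.

Suppose (9) holds at stage $k\ge2$. Then $(\mu_1,\dots,\mu_k)\prec\alpha$, so $\alpha_p\ge\mu_k\ge\alpha_{p+1}$ for some $p<k$. Rotate these two vectors until one has value $\mu_k$, and call it $o_k$. Keep the other, whose value $\alpha_p+\alpha_{p+1}-\mu_k$ lies in $[\alpha_{p+1},\alpha_p]$.

The sum of the $r$ largest entries of $\alpha^{(k-1)}$ is $\sum_{i\le r}\alpha_i$ for $r<p$, and $\sum_{i\le r+1}\alpha_i-\mu_k$ for $r\ge p$. If $(\nu,\mu_k,\dots,\mu_N)\prec\lambda$, then $(\nu,\mu_k)\prec\alpha$. The sum of the $r$ largest entries of $\nu$ is then at most both expressions. This proves (9) at stage $k-1$. The last vector held is $o_1$.

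The vectors $o_1,\dots,o_k$ span the same space as those held at stage $k$. Computing the trace of $\sqrt\Lambda$ over this space in both bases, and using $\langle o,\sqrt\Lambda\,o\rangle\le\langle o,\Lambda o\rangle^{1/2}$, gives (8). ∎

The error of this ensemble controls a step version of the gap function,
$$\delta(s)=\sum_{i:\,\mu_i>s}(\lambda_i-\mu_i)\ge0.$$

**Lemma 14 (Contribution of each scale).** *The ensemble of Lemma 13 satisfies*
$$\int_0^\infty\min\{\delta(s),m(s/4)\}\frac{ds}s\le12\sqrt2\,J.$$

*Proof.* For $\sigma>0$, let $k=\#\{i:\mu_i>\sigma\}$ and
$$L^\sigma(s)=\sum_{i\le k}(\alpha_i^{(k)}-s)_+-\sum_{i\le k}(\mu_i-s)_+.$$
Empty sums are zero, and $L^\sigma\ge0$ by (9). Equations (7) and (8) give
$$J=\int_0^\infty\sum_{i:\,\mu_i>\sigma}(\sqrt{\mu_i}-t_i)\frac{d\sigma}{2\sqrt\sigma}\ge\frac14\int_0^\infty\!\!\int_0^\infty L^\sigma(s)\,s^{-3/2}\,ds\,\frac{d\sigma}{2\sqrt\sigma}. \tag{10}$$

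We claim that, for $s>\sigma$,
$$L^\sigma(s)\ge u:=\min\Bigl\{\delta(s),\sum_{i:\,\sigma<\mu_i\le s}(\mu_i-\sigma)\Bigr\}. \tag{11}$$
Assume $u>0$, and let $r=\#\{i:\mu_i>s\}$, so $r\ge1$. Choose $b>s$ and $a\in[\sigma,s]$ with
$$\sum_{i\le r}(b-\mu_i)_+=\sum_{i>r}(\mu_i-a)_+=u.$$
Put $\nu_i=\max\{\mu_i,b\}$ for $i\le r$, and $\nu_i=\min\{\mu_i,a\}$ for $i>r$. This vector is ordered and agrees with $\mu$ for $i>k$.

The modified entries form two adjacent runs that meet after index $r$. The partial sums of $\nu$ are affine along each run and agree with those of $\mu$ elsewhere. At $r$, the partial sum is $\sum_{i\le r}\mu_i+u\le\sum_{i\le r}\lambda_i$. The partial sums of $\lambda$ are concave, so $\nu\prec\lambda$. By (9), $(\nu_1,\dots,\nu_k)\prec\alpha^{(k)}$. Therefore $L^\sigma(s)\ge\sum_i(\nu_i-s)_+-\sum_i(\mu_i-s)_+=u$, proving (11).

The entries counted in $m(s/4)$ lie in $[s/8,s/2]$. For $\sigma<s/8$, equation (11) thus gives
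$$L^\sigma(s)\ge(1-8\sigma/s)\min\{\delta(s),m(s/4)\}.$$
Substitute this in (10) and use $\int_0^{s/8}(1-8\sigma/s)\,d\sigma/(2\sqrt\sigma)=\sqrt s/(3\sqrt2)$. ∎

*Proof of Theorem 2.* Proposition 12 is the upper bound. For the lower bound, it remains to pass from $\delta$ to $L$. The definitions give
$$L(s)=\delta(s)+\sum_{\mu_i>s}(s-\lambda_i)_++\sum_{\mu_i\le s}(\lambda_i-s)_+.$$
Put
$$R(s)=\sum_{\mu_i>s}(s-\lambda_i)_++\sum_{s/8\le\mu_i\le s<\lambda_i}(\lambda_i-\mu_i).$$
If no index has $\mu_i<s/8$ and $\lambda_i>s$, then $L(s)\le\delta(s)+R(s)$. If such an index exists, every $k$ counted in $m(s/4)$ precedes it. Then $\lambda_k>s\ge2\mu_k$, so $m(s/4)\le R(s)$. In both cases,
$$\min\{L(s),m(s/4)\}\le\min\{\delta(s),m(s/4)\}+R(s). \tag{12}$$

A deficit index contributes to $\int R(s)\,ds/s$ the amount
$$\int_{\lambda_j}^{\mu_j}(1-\lambda_j/s)\,ds\le2(\sqrt{\mu_j}-\sqrt{\lambda_j})^2.$$
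A surplus index contributes
$$(\lambda_i-\mu_i)\min\{\log8,\log(\lambda_i/\mu_i)\}\le4.4\,(\sqrt{\lambda_i}-\sqrt{\mu_i})^2,$$
by (3) with $g(\ell)=\tanh(\ell/4)$. Lemma 4 gives $\int R(s)\,ds/s\le8.8J$.

Finally, $L(s/4)\le L(s)+[L(s/4)-\min_{[s/4,s]}L]$. Lemma 6 and Proposition 8 bound the integral of the bracket against $ds/s$ by $\frac53(\log4)W\le3.5e$. Apply (12), Lemma 14, and $J\le2e$ to the ensemble of Lemma 13. We obtain
$$T\le3.5e+(8.8+12\sqrt2)J\le56e.$$

For optimality of the coefficient $2$, let $\mu$ be uniform on $N$ entries and $\lambda$ uniform on $N-1$ entries. Every $A_x$ is at most $1/N$ times the support projection of $\rho_B$, so $e\ge1/N$. Here $L(s)=s$ for $s\le1/N$, and $L$ falls to zero at $1/(N-1)$. Hence $T=1/(2N)+O(N^{-2})$. ∎

## 6. Examples and comparison of the bounds

### 6.1. Comparison with earlier spectral bounds

For two pure signals, $\lambda=(\mu_1+\delta,\mu_2-\delta)$. There is one bar at each level $u<\delta$, and its endpoints sum to one. Integration and Helstrom's formula give
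$$W=\delta(\mu_1-\mu_2+\delta)=|G_{12}|^2=e(1-e).$$
Thus the binary bound in Proposition 8 is attained for all priors and overlaps.

Fix two distinct nonorthogonal pure signals with positive priors. Place $k$ equally weighted copies of this pair in orthogonal subspaces, with $2k$ labels in all. The error is unchanged. The gap function becomes $L(ks)$, so $W$ is also unchanged. Theorem 1 therefore recovers at least one third of the true error for every $k$.

The spectra are those obtained by appending a maximally mixed ancilla of dimension $k$. Conditional subentropy is then at most $e/k$ [4], and half the difference of purities is $e(1-e)/k$. The subentropy and quadratic error bounds of [4] both tend to zero. Fano's inequality gives a bound of order $1/\log k$, since $H(X|B)$ is constant. The rank bound of [5,6] gives zero.

In the other direction, Theorem 1 does not imply the sharp curve of [4], which is exact on its equality cases. That curve is concave and reaches a value of at least $\log2-\frac12$. Its inverse is therefore at most $6Q(X|B)\le6W$, so it can exceed our bound only by a bounded factor.

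### 6.2. Spectra that allow a wide range of errors

Let $N=2K$ and $\mu_k=1/(kH_N)$, where $H_N$ is the harmonic number. Put $\varepsilon=\sum_{k>K}\mu_k$ and
$$\lambda=(\mu_1+\varepsilon,\mu_2,\dots,\mu_K,0,\dots,0).$$
Then $1/(2H_N)\le\varepsilon\le(\log2)/H_N$. The function $L$ is unimodal, and it takes its maximum value $\varepsilon$ throughout $[\mu_K,\mu_1]$. Thus $W\le\varepsilon$.

On the same interval, $m(s)\ge(\log2)/H_N\ge\varepsilon$. Thus $T\ge\varepsilon\log K\ge\frac12-o(1)$. Theorems 1 and 2 give two pure ensembles with the same priors and the same average state. One has error $O(1/\log N)$, while the error of the other stays bounded away from zero.

### 6.3. The constants in Theorem 1

Neither constant in the comparison with $W$ can be replaced by one. For the spectra at the end of Section 5, $NW\to2\log2-1$ and $e\ge1/N$. The constant $9$ therefore cannot be reduced below $2.58$.

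Next let $\mu$ be uniform, let $\lambda_1=9/N$, and let the remaining entries of $\lambda$ be equal. The Fourier basis gives an ensemble with $t_k=\operatorname{Tr}\sqrt\Lambda/N$, so $e\le1-\sum_kt_k^2=(4+o(1))/N$. On the other hand,
$$NW\to\int_1^9\frac{y-1}{y+1}\,dy=8-2\log5.$$
The constant in $W\le\frac32e$ therefore cannot be reduced below $1.19$.

## 7. Discussion

The two spectra prescribe how much eigenvalue mass must move past each scale, and the gap function records this amount. The least error corresponds to moving the mass in long steps, whose cost per unit mass saturates at one. The greatest error corresponds to stopping at every scale where the joint spectrum has mass available. Conditional subentropy is one of many functionals whose gradient respects the cost of a step, and Theorem 3 bounds all of them by $W$.

Our bounds hold for every ensemble, but their attainment uses one label for each joint eigenvalue. This is the full problem for pure signals with prescribed priors. For mixed signals, a smaller number of labels or the individual signal spectra are additional data, and they can narrow the range. With individual signal spectra, even feasibility is an instance of Horn's problem, and we do not determine the range in that setting.

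Two further questions remain open. Theorem 2 estimates $e_{\max}$ up to a constant factor, but not $1-e_{\max}$ when the latter is small. The best constants in Theorem 1 and in the lower bound of Theorem 2 are also unknown.
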